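\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[linesnumbered,lined,ruled,noend]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Coresets for Support Vector Machines by Gaussian Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Baykal, Liebenwein and Schwarting on coresets for Support Vector Machines (SVMs). For $n$ points in $\R^d$, the theorem states that importance sampling yields a coreset of size $\cO_{\eps,\delta}(\log n\,(d\log\log n+\log^2 n))$ in $\cO(nd)$ time. We write the hinge loss of every query as an exact average of bounded functions from one fixed family, and apply a single Chernoff-type bound to all these averages at once. The proof uses the inequalities of Markov and Jensen and elementary Gaussian calculations. It needs no VC theory, nets, symmetrization or general sampling theorem. It also improves the size to $\cO_{\eps,\delta}(\log^2 n\sqrt{d\log\log n})$.
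\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{coreset} replaces a large training set by a few weighted points on which every candidate classifier has nearly the same cost. Baykal, Liebenwein and Schwarting \cite{BLS} proposed an importance sampling construction for soft-margin SVMs. Their main theorem states that, for normalized data and a bounded query space, it runs in $\cO(nd)$ time and returns, with probability at least $1-\delta$, an $\eps$-coreset of size
\begin{equation}
\label{eq:target}
\cO\Big(\frac{\log n}{\eps^2}\big(d\log\log n+\log^2 n\,\log(1/\delta)\big)\Big).
\end{equation}
As usual, $\log(1/\delta)$ inside $\cO(\cdot)$ is taken to be at least a constant; Section~\ref{sec:results} shows that this reading is necessary. For a single classifier, the guarantee is a Chernoff bound. The difficulty is to obtain it for all classifiers simultaneously, and \cite{BLS} delegates this step to a general theorem on sensitivity sampling.

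In this paper, we prove the theorem from first principles. We perturb the classifier by Gaussian noise of a random magnitude. A telescoping sum recovers the loss exactly from the perturbed classifier, so there is no approximation error to control. The whole cost of uniformity is then one relative entropy between Gaussians, which has a closed form. The resulting sample size grows with $\sqrt d$, and \eqref{eq:target} follows by the inequality of arithmetic and geometric means.

\section{Related Work}
\label{sec:related}

The proof in \cite{BLS} bounds the total sensitivity by $t=\cO(\log^2 n)$ and invokes a theorem of Braverman, Feldman and Lang \cite{BFL}, which builds on \cite{LS,FL}. Written out in full, this route needs a VC bound for the reweighted losses, the Sauer--Shelah lemma, the relative approximation theorem of Li, Long and Srinivasan \cite{LLS}, and a reduction from functions to ranges. The simplest proofs we know of the last two steps are due to Csik\'os and Mustafa \cite{CM} and to Alishahi and Phillips \cite{AP}, respectively. The former combines a preliminary sampling bound, a packing lemma, a chain of packings and two-stage sampling. This route leads to a term $t\,d\log t$, which is a factor $\log n$ larger than the first term of \eqref{eq:target}. Indeed, the substitution made in the proof in \cite{BLS} gives $\log n$ times the stated bound. Our argument gives the bound as stated.

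A second line of work uses symmetrization and the contraction principle to obtain sizes independent of $d$ \cite{AP,AMOP}. Alishahi, Munteanu, Omlor and Phillips \cite{AMOP} show that $\cO(k^2\eps^{-2}\log(1/\delta))$ samples suffice for an average Lipschitz loss plus the regularizer $\|w\|_2/k$. The present problem reduces to the case $k=\log^2 n$. This gives a size of order $\log^4 n$, which exceeds \eqref{eq:target} unless $d$ is large.

Our tools come from PAC-Bayesian analysis. Lemma~\ref{lem:sampling} is a standard inequality of the type due to McAllester \cite{M99} and Catoni \cite{Catoni}, and we include its short proof. Perturbing a linear classifier by a Gaussian, and absorbing the noise by a shift of the margin, is the method of Langford and Shawe-Taylor \cite{LST} and McAllester \cite{M03}. Telescoping over scales is the idea behind chaining, which Audibert and Bousquet \cite{AB} and Asadi, Abbe and Verd\'u \cite{AAV} combined with information-theoretic bounds. Larsen and Schalburg \cite{LSch} also avoid paying for the error of a random perturbation, in their tight margin bound, by controlling it with Rademacher complexity. Our contribution is the exact representation in Lemma~\ref{lem:mixture}, which reduces the coreset theorem to one application of Lemma~\ref{lem:sampling}.

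\section{Problem Definition}
\label{sec:problem}

The input is a set $\cP$ of $n\ge3$ labeled points $p_i=(x_i,y_i)\in\R^d\times\{-1,1\}$. Norms are Euclidean, logarithms are natural, and $z_+=\max\{0,z\}$. We write $L=\log n\ge1$.

\subsection{Soft-margin SVM}

For a parameter $C>0$, the objective value of a classifier $w\in\R^d$ is
\[
f(\cP,w)=\|w\|^2+C\,H(w),\qquad H(w)=\sum_{i\in[n]}H_i(w),\qquad H_i(w)=(1-y_iw^Tx_i)_+ .
\]

\subsection{Coresets}

A weighted subset $(\cS,u)$ of $\cP$ has weights $u_i\ge0$ that vanish outside $\cS$. Its objective value is
\begin{equation}
\label{eq:weighted}
f((\cS,u),w)=\|w\|^2+C\,H_u(w),\qquad H_u(w)=\sum_{i\in[n]}u_iH_i(w).
\end{equation}
One may instead divide the regularizer among the points, which multiplies $\|w\|^2$ in \eqref{eq:weighted} by $\frac1n\sum_iu_i$. Our proof covers both conventions.

\begin{definition}[$\eps$-coreset]
Given a query set $Q(\cP)\subseteq\R^d$, the pair $(\cS,u)$ is an \emph{$\eps$-coreset} if
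\[
|f((\cS,u),w)-f(\cP,w)|\le\eps f(\cP,w)\qquad\text{for all }w\in Q(\cP).
\]
\end{definition}

\begin{definition}[Importance Sample \cite{BLS}]
\label{def:sample}
Let
\[
\gamma_i=\frac{1+L+L^2\|x_i\|}{n},\qquad t=\sum_{i\in[n]}\gamma_i .
\]
An \emph{importance sample of size $m$} consists of independent indices $I_1,\dots,I_m$, each equal to $i$ with probability $\gamma_i/t$. A point $p_i$ drawn $K_i$ times receives the weight $u_i=tK_i/(\gamma_im)$, and $\cS=\{p_i:K_i>0\}$.
\end{definition}

\section{Analysis}
\label{sec:analysis}

The proof has three steps. We first show that a sample approximates every mixture of a fixed family of bounded functions, at a cost given by the relative entropy of the mixing distribution. We then express each hinge loss as such a mixture. Finally, we bound the relative entropy by $4\sqrt{d\log t}$.

\subsection{Preliminaries}

We use the following two assumptions of \cite{BLS}. Their remaining assumption, that the data are centered, is not needed.

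\begin{assumption}[Normalized Input]
\label{asm:norm}
Every $x_i$ satisfies $\|x_i\|\le1$.
\end{assumption}

\begin{assumption}[Bounded Query Space]
\label{asm:query}
$Q(\cP)=\{w\in\R^d:\|w\|\le L,\ H(w)\ge n/L\}$.
\end{assumption}

In particular, $2\le t\le3L^2$. For numbers or functions $g_1,\dots,g_n$, denote the true mean and the sample mean by
\[
\bar g=\sum_{i\in[n]}\frac{\gamma_i}{t}\,g_i,\qquad \hat g=\frac1m\sum_{r\in[m]}g_{I_r}.
\]
The relative entropy of probability measures $\rho\ll\mu$ is $\KL(\rho\|\mu)=\E_\rho\log\frac{d\rho}{d\mu}$.

\begin{lemma}[Sampling Bound for Mixtures]
\label{lem:sampling}
Fix a probability space $(\Omega,\mu)$, measurable functions $g_1,\dots,g_n:\Omega\to[0,1]$, and $\lambda\in(0,1]$. With probability at least $1-\delta$, all probability measures $\rho\ll\mu$ satisfy
\[
|\E_\rho\hat g-\E_\rho\bar g|\le\lambda\,\E_\rho\bar g+\frac{\KL(\rho\|\mu)+\log(2/\delta)}{\lambda m}.
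\]
\end{lemma}

\begin{proof}
Fix a sign and let $Z=\lambda m\big(\pm(\hat g-\bar g)-\lambda\bar g\big)$. Since $e^x\le1+x+x^2$ for $|x|\le1$ and $g_i^2\le g_i$, a single draw $I$ satisfies $\E_I\,e^{\pm\lambda g_I}\le\exp((\pm\lambda+\lambda^2)\bar g)$ at each point of $\Omega$. By independence, $e^Z$ has expectation at most $1$ over the sample, again at each point of $\Omega$. By Fubini's theorem and Markov's inequality, $\E_\mu e^Z\le2/\delta$ with probability at least $1-\delta/2$. On this event, Jensen's inequality gives, for every $\rho$,
\[
\E_\rho Z-\KL(\rho\|\mu)=\E_\rho\log\frac{e^Z}{d\rho/d\mu}\le\log\E_\mu e^Z\le\log\frac2\delta .
\]
A union bound over the two signs completes the proof.
\end{proof}

\subsection{Mixture Representation}

We first rescale the losses to $[0,1]$. Define $a_i\in\R^d$ and $b_i>0$ by
\[
z_i(v)=\frac{L}{n\gamma_i}\,(1-Ly_iv^Tx_i)=b_i+a_i^Tv,\qquad\text{so that}\qquad b_i+\|a_i\|=\frac{L+L^2\|x_i\|}{n\gamma_i}\le1 .
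\]
Let $h(z)=\min\{1,z_+\}$ and $\ell_i(v)=h(z_i(v))$. If $\|w\|\le L$ and $v=w/L$, then $z_i(v)\le1$, and hence $\ell_i(v)=LH_i(w)/(n\gamma_i)$. Therefore
\begin{equation}
\label{eq:rescale}
\bar\ell(v)=\frac{L}{nt}\,H(w),\qquad\hat\ell(v)=\frac{L}{nt}\,H_u(w).
\end{equation}

Set $\sigma^2=1/(6\log t)$. Let $G,G'\sim N(0,\sigma^2I_d)$ and $J$ be independent, where $\Pr(J=j)=2^{-j-1}$ for $j\ge0$. On $\Omega=\{0,1,2,\dots\}\times\R^d$, define
\[
\rho_v=\text{the distribution of }(J,\ v+2^{-J}G).
\]
To represent the loss, we smooth it at scale $s$ while lowering its argument by $s$. Because of this shift, the loss almost only increases as $s$ is halved. Its increments are the functions that we mix.

\begin{lemma}[Mixture Representation]
\label{lem:mixture}
There are measurable functions $g_1,\dots,g_n:\Omega\to[0,1]$ such that
\[
4\,\E_{\rho_v}g_i=\ell_i(v)+\frac2t\qquad\text{for all }v\in\R^d\text{ and }i\in[n].
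\]
\end{lemma}

\begin{proof}
Fix $i$ and drop it from the notation. Let $k(0,\theta)=h(z(\theta)-1)$, and for $j\ge1$ and $s=2^{-j}$ let
\[
k(j,\theta)=\frac1s\,\E_{G'}\Big[h\big(z(\theta)-s\big)-h\big(z(\theta+\sqrt3\,sG')-2s\big)\Big].
\]

\emph{Mean.} Put $F_j=\E\,h\big(z(v+2^{-j}G)-2^{-j}\big)$ for $j\ge0$, and $F_{-1}=0$. Since $G+\sqrt3\,G'$ has the same distribution as $2G$, we have $\E\,k(j,v+2^{-j}G)=2^j(F_j-F_{j-1})$ for every $j\ge0$. By bounded convergence, $F_j\to\ell(v)$. Hence
\[
\E_{\rho_v}k=\frac12\sum_{j\ge0}(F_j-F_{j-1})=\frac{\ell(v)}2 .
\]

\emph{Range.} The variable $\xi=\sqrt3\,a^TG'$ is a centered Gaussian of variance $\tau^2\le1/(2\log t)\le1$. Thus $\E(\xi-1)_+\le1/t$: this is trivial if $\tau=0$, and otherwise
\[
\E(\xi-1)_+\le\E\big[\xi\,\mathbf 1_{\{\xi>1\}}\big]=\frac{\tau}{\sqrt{2\pi}}\,e^{-1/(2\tau^2)}\le\frac1t .
\]
As $h$ is nondecreasing and $1$-Lipschitz, $-(y-x)_+\le h(x)-h(y)\le(x-y)_+$. For $j\ge1$, the two arguments of $h$ in $k(j,\theta)$ differ by $s(1-\xi)$, so
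\[
-\E(\xi-1)_+\le k(j,\theta)\le\E(1-\xi)_+=1+\E(\xi-1)_+ .
\]
Also $k(0,\theta)\in[0,1]$. Hence $-1/t\le k\le1+1/t$ on all of $\Omega$. Since $t\ge2$, the function $g=(k+1/t)/2$ takes values in $[0,1]$, and it has the required mean.
\end{proof}

It remains to find a single measure that is close to every $\rho_v$.

\begin{lemma}[Relative Entropy Bound]
\label{lem:entropy}
There is a probability measure $\mu$ on $\Omega$ such that $\KL(\rho_v\|\mu)\le4\sqrt{d\log t}$ whenever $\|v\|\le1$.
\end{lemma}

\begin{proof}
Let $\alpha_j=4^{-j}\sigma^2$ and $\beta_j=\alpha_j+1/d$. Under $\mu$, choose $j$ with probability $2^{-j-1}$ and then $\theta\sim N(0,\beta_jI_d)$. The two Gaussian densities give
\[
\KL\big(N(v,\alpha_jI_d)\,\|\,N(0,\beta_jI_d)\big)
=\frac d2\log\frac{\beta_j}{\alpha_j}+\frac{d\alpha_j+\|v\|^2}{2\beta_j}-\frac d2
\le\frac d2\log\frac{\beta_j}{\alpha_j}.
\]
We average over $j$ and compare the $j$th term with an integral over $[2^{-j-1},2^{-j}]$. With $c=1/(\sigma\sqrt d)$, this gives
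\[
\KL(\rho_v\|\mu)\le\frac d2\sum_{j\ge0}2^{-j-1}\log(1+4^jc^2)
\le\frac d2\int_0^\infty\log\Big(1+\frac{c^2}{s^2}\Big)\,ds .
\]
By parts, the integral equals $\int_0^\infty 2c^2/(s^2+c^2)\,ds=\pi c$. The bound is therefore $\frac\pi2\sqrt{6d\log t}\le4\sqrt{d\log t}$.
\end{proof}

The theorem now follows by combining the three lemmas.

\begin{theorem}[$(\eps,\delta)$-Coreset]
\label{thm:main}
Let $\eps,\delta\in(0,1)$, and let Assumptions~\ref{asm:norm} and~\ref{asm:query} hold. An importance sample of any size
\begin{equation}
\label{eq:m}
m\ge m_*=\Big\lceil\frac{48\,t}{\eps^2}\Big(4\sqrt{d\log t}+\log\frac2\delta\Big)\Big\rceil
\end{equation}
is an $\eps$-coreset with probability at least $1-\delta$. In particular, with this probability Algorithm~\ref{alg} returns an $\eps$-coreset of size
\[
\cO\Big(\frac{\log^2n}{\eps^2}\Big(\sqrt{d\log\log n}+\log\frac2\delta\Big)\Big)
\le\cO\Big(\frac{\log n}{\eps^2}\Big(d\log\log n+\log^2n\,\log\frac2\delta\Big)\Big),
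\]
and it runs in $\cO(nd)$ time.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sampling} with $\lambda=\eps/6$, the functions of Lemma~\ref{lem:mixture} and the measure of Lemma~\ref{lem:entropy}. None of these depends on the sample or the query. With probability at least $1-\delta$, every $v$ with $\|v\|\le1$ then satisfies
\[
|\hat\ell(v)-\bar\ell(v)|
\le\frac\eps6\Big(\bar\ell(v)+\frac2t\Big)+\frac{24\big(4\sqrt{d\log t}+\log(2/\delta)\big)}{\eps m}
\le\frac\eps6\,\bar\ell(v)+\frac{5\eps}{6t}.
\]
Let $w\in Q(\cP)$ and $v=w/L$. By \eqref{eq:rescale} and Assumption~\ref{asm:query}, $\bar\ell(v)\ge1/t$, so the right-hand side is at most $\eps\bar\ell(v)$. Using \eqref{eq:rescale} again,
\[
|H_u(w)-H(w)|\le\eps H(w)\qquad\text{for all }w\in Q(\cP).
\]
This gives the coreset property for \eqref{eq:weighted}. The case $w=0\in Q(\cP)$ reads $|\sum_iu_i-n|\le\eps n$, so the property also holds when the regularizer is divided among the points.

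The first size bound follows from $|\cS|\le m_*$ and $t\le3L^2$. The second follows from
\[
2L^2\sqrt{d\log t}\le L\,(d\log t+L^2).
\]
Finally, computing the norms $\|x_i\|$ takes $\cO(nd)$ time. The counts $K_i$ take $n$ successive binomial draws, and the weights take $\cO(n)$ further operations.\footnote{If only uniform random numbers are available at unit cost, the alias method draws the sample in $\cO(n+m_*)$ time. This is $\cO(n)$ unless $m_*>n$, in which case $\cP$ itself is a coreset of the required size.}
\end{proof}

\section{Method}
\label{sec:method}

\begin{algorithm}[htb]
\caption{\textsc{Coreset}$(\cP,\eps,\delta)$, after \cite{BLS}}
\label{alg}
\KwIn{Labeled points $\cP$ and parameters $\eps,\delta\in(0,1)$.}
\KwOut{A weighted subset $(\cS,u)$.}
$\gamma_i\gets(1+\log n+\|x_i\|\log^2n)/n$ for all $i\in[n]$\;
$t\gets\sum_i\gamma_i$\;
$m\gets m_*$, as in \eqref{eq:m}\;
$(K_1,\dots,K_n)\sim\mathrm{Multinomial}(m;\ \gamma_1/t,\dots,\gamma_n/t)$\;
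$u_i\gets tK_i/(\gamma_im)$ for all $i\in[n]$\;
\Return $(\{p_i:K_i>0\},u)$\;
\end{algorithm}

Algorithm~\ref{alg} is the construction of \cite{BLS}, with an explicit number of draws in Line~3. In Line~5 we write $m$ where \cite{BLS} writes $|\cS|$. The sample must be counted with multiplicity there for the weights to be unbiased.

The pseudocode in \cite{BLS} asks for $m=\Omega(t\eps^{-2}(d\log t+\log(1/\delta)))$ draws, which can exceed the size \eqref{eq:target} stated in their theorem. Theorem~\ref{thm:main} covers both choices. Since $d\log t\ge\log2$, every integer $m\ge300\,t\eps^{-2}(d\log t+\log(1/\delta))$ is at least $m_*$. So the algorithm is correct with the number of draws in their pseudocode, and also with the number in their theorem.

\section{Results}
\label{sec:results}

We compare the available guarantees; for experiments with this sampler, see \cite{BLS}.

\subsection{Sample Size}

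The table lists the sizes for constant $\eps$ and $\delta$, up to constant factors. At $d\approx L^2$, neither of the two earlier routes of Section~\ref{sec:related} reaches \eqref{eq:target}.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
 & Size & Size at $d\approx L^2$\\
\hline
Sensitivity and VC dimension & $dL^2\log L$ & $L^4\log L$\\
Symmetrization and contraction & $L^4$ & $L^4$\\
Statement in \cite{BLS} & $dL\log L+L^3$ & $L^3\log L$\\
Theorem~\ref{thm:main} & $L^2\sqrt{d\log L}$ & $L^3\sqrt{\log L}$\\
\hline
\end{tabular}
\end{center}

\subsection{Failure Probability}

The sampler needs $\Omega(L^2)$ draws however close $\delta$ is to $1$. Thus the term $\log(1/\delta)$ in \eqref{eq:target} cannot be allowed to vanish.

To see this, take $d=C=1$, a large even $n$, and $x_i=(-1)^i$. Choose labels so that $y_ix_i=-1$ for exactly $r=\lceil n/L^2\rceil\le2n/L^2$ points. Then $H(L)=r(1+L)\ge n/L>L^2$, so $w=L$ is a query and $H(L)>f(\cP,L)/2$. All the $\gamma_i$ are equal, so the weights sum to $n$ and $H_u(L)$ is an integer multiple of $n(1+L)/m$. If $m\le L^2/4$, then $H_u(L)$ is either $0$ or at least $2H(L)$. No outcome is a $\frac12$-coreset.

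\section{Conclusion}
\label{sec:conclusion}

We proved the coreset theorem of \cite{BLS}, with a smaller sample size, from one exponential moment bound, one telescoping identity and one Gaussian relative entropy. Lemma~\ref{lem:mixture} uses only that $h:\R\to[0,1]$ is nondecreasing and $1$-Lipschitz. After rescaling, the same argument therefore applies to other monotone Lipschitz losses of linear classifiers of bounded norm, such as the logistic loss.

\begin{thebibliography}{99}

\bibitem{AMOP}
M.~Alishahi, A.~Munteanu, S.~Omlor and J.~M. Phillips.
Optimal dimension-free sampling for regularized classification.
arXiv:2605.23726, 2026.

\bibitem{AP}
M.~Alishahi and J.~M. Phillips.
No dimensional sampling coresets for classification.
In \emph{ICML}, 2024. arXiv:2402.05280.

\bibitem{AAV}
A.~R. Asadi, E.~Abbe and S.~Verd\'u.
Chaining mutual information and tightening generalization bounds.
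In \emph{NeurIPS}, 2018.

\bibitem{AB}
J.-Y. Audibert and O.~Bousquet.
Combining PAC-Bayesian and generic chaining bounds.
\emph{Journal of Machine Learning Research}, 8:863--889, 2007.

\bibitem{BLS}
C.~Baykal, L.~Liebenwein and W.~Schwarting.
Training support vector machines using coresets.
arXiv:1708.03835, 2017.

\bibitem{BFL}
V.~Braverman, D.~Feldman and H.~Lang.
New frameworks for offline and streaming coreset constructions.
arXiv:1612.00889, 2016.

\bibitem{Catoni}
O.~Catoni.
\emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}.
IMS Lecture Notes--Monograph Series 56, 2007.

\bibitem{CM}
M.~Csik\'os and N.~H. Mustafa.
Optimal approximations made easy.
arXiv:2008.08970, 2020.

\bibitem{FL}
D.~Feldman and M.~Langberg.
A unified framework for approximating and clustering data.
In \emph{STOC}, 2011.

\bibitem{LS}
M.~Langberg and L.~J. Schulman.
Universal $\eps$-approximators for integrals.
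In \emph{SODA}, 2010.

\bibitem{LST}
J.~Langford and J.~Shawe-Taylor.
PAC-Bayes \& margins.
In \emph{NIPS}, pages 439--446, 2002.

\bibitem{LSch}
K.~G. Larsen and N.~Schalburg.
Tight generalization bounds for large-margin halfspaces.
arXiv:2502.13692, 2025.

\bibitem{LLS}
Y.~Li, P.~M. Long and A.~Srinivasan.
Improved bounds on the sample complexity of learning.
\emph{Journal of Computer and System Sciences}, 62(3):516--527, 2001.

\bibitem{M99}
D.~McAllester.
PAC-Bayesian model averaging.
In \emph{COLT}, 1999.

\bibitem{M03}
D.~McAllester.
Simplified PAC-Bayesian margin bounds.
In \emph{COLT}, 2003.

\end{thebibliography}

\end{document}
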